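\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\ell en}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pp}{\mathbf{p}}

\begin{document}

\title{Constant Speedup for Resilient Deadline-Miss Guarantees of Probabilistic Conditional Parallel DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private reservations give probabilistic real-time tasks a deadline-miss
guarantee that survives earlier overloads, but they can waste an unbounded
factor of capacity. We study sporadic constrained-deadline DAG tasks with
independently drawn jobs and per-task miss probabilities $p_i$. A guarantee is
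\emph{resilient} if it holds conditionally on all jobs released at least one
relative deadline earlier. We give a non-clairvoyant scheduler that matches the
resilient guarantees of every online scheduler up to a factor $1+\eps$, with a
speedup that is large but depends on $\eps$ only. It also bounds the probability
of $k$ consecutive misses by $((1+\eps)p_i)^k$ for all $k$. If periods are at
most four times the deadlines, a pseudo-polynomial schedulability test has the
same speedup. Against clairvoyant schedulers that need not be resilient, the
optimal speedup for resilient guarantees is $\Theta(\log\log(1/p_{\min}))$ for
fixed $\eps$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Parallel applications in perception and control take branches that depend on
their input, and their worst case is rare. Many of them tolerate occasional
deadline misses, provided that the misses do not come in long runs. Ueter,
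G\"unzel and Chen~\cite{UGC21} formalized this setting by probabilistic
conditional DAG (directed acyclic graph) tasks and gave each task private
reservation servers. Their analysis bounds the miss probability of a job by a
number $p$ regardless of what earlier jobs did, so that $k$ consecutive misses
have probability at most $p^k$. They then compute the smallest reservations for
which this bound suffices.

That optimization ranges over private reservations only. It leaves open how
much capacity such guarantees really require, and which scheduler comes close
to it. Rare long branches of different tasks seldom coincide, so capacity should
be shared. However, sharing couples the tasks. One overload can cause a long run
of misses, and a tolerant task can harm a demanding one.

For worst-case task models, the distance from optimality is measured by the
\emph{speedup factor}: the processor speed at which an algorithm handles every
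task set that is feasible at unit speed. We determine its order for
probabilistic guarantees that survive earlier overloads. We call a miss
probability guarantee \emph{resilient} if it holds conditionally on the
behaviour of all jobs released at least one relative deadline before the job in
question. The guarantees of~\cite{UGC21} are of this kind.

\noindent{\bf Contributions}:
We consider sporadic constrained-deadline tasks on identical processors with
free preemption and migration. Jobs are drawn independently of each other and of
the release times. Let $p_i>0$ be the permitted miss probability of task
$\tau_i$, and let $0<\eps\le1$.
\begin{itemize}
\item We give a non-clairvoyant scheduler based on \emph{pooled reservations}.
If any online scheduler resiliently guarantees the $p_i$ at unit speed, then
ours resiliently guarantees $(1+\eps)p_i$ at speed $O(\eps^{-3}\log(2/\eps))$.
Moreover, any $k$ jobs of $\tau_i$ all miss with probability at most
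$((1+\eps)p_i)^k$ (Theorem~\ref{thm:main}). The speed does not depend on the
numbers of tasks and processors, the deadlines, the distributions or the $p_i$.

\item If periods are at most four times the deadlines, which includes implicit
deadlines, the scheduler runs from precomputed tables and has a
pseudo-polynomial test with the same speedup (Theorem~\ref{thm:test}).
Otherwise it computes its tables at run time, and we do not charge this
overhead.

\item If the competitor is clairvoyant and meets the $p_i$ only
unconditionally, then speed $\Theta(\log\log(1/p_{\min}))$ is sufficient and, in
the worst case, necessary for a resilient online scheduler, for fixed $\eps$
(Theorems~\ref{thm:clair} and~\ref{thm:loglog}).

\item Even against resilient competitors, $n$ tasks can force speed $\Omega(n)$
on private reservations and $\Omega(\log n/\log\log n)$ on
earliest-deadline-first (EDF) and fixed priorities. Every non-clairvoyant
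scheduler needs speed $\Omega(1/\eps)$ in the worst case
(Theorems~\ref{thm:classic} and~\ref{thm:eps}).
\end{itemize}

Our constants are far too large for direct use, and the results concern orders
of growth. We are not aware of an earlier constant speedup factor for per-task
deadline-miss probabilities of sporadic tasks with general distributions, even
for sequential tasks on one processor.

\section{Related Work}
\label{sec:related}

Speed augmentation was introduced by Kalyanasundaram and Pruhs~\cite{KP00}. For
DAG tasks with worst-case parameters, constant speedup factors are known for
global EDF~\cite{BMSW13}, also with conditional branches~\cite{BBM15}, and for
reservation-based federated scheduling~\cite{Ueter18}. Li et al.~\cite{Li14}
treat stochastic parallel tasks with the goal of bounded expected tardiness.

Most work on deadline-miss probabilities analyzes a given policy; see the survey
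by Davis and Cucu-Grosjean~\cite{DC19}. Examples concern fixed
priorities~\cite{Chen22}, EDF~\cite{Brueggen21} and
reservations~\cite{Palopoli16}. Gao et al.~\cite{Gao25} bound the response-time
distribution of one probabilistic DAG task without enumerating its realizations.
These analyses do not compare the policy with an optimal one.

The closest comparisons with an optimum concern long-run completion rates, a
requirement studied by Atlas and Bestavros~\cite{AB98}. Hou et al.~\cite{HBK09}
give optimal policies for geometric workloads with a common period. Du and de
Veciana~\cite{DV16} treat multiprocessors, mainly with a common period and with
workloads that are new better than used in expectation. They show substantial
savings over reservations. Their efficiency ratios scale the probability of
\emph{success}, which does not preserve a small probability of a miss. Jiang et
al.~\cite{JWZ23} ration a pooled resource under individual service levels in a
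single period, after the demands have been observed.

We borrow several ideas. Execution budgets at several levels of assurance are
due to Vestal~\cite{Vestal07}, and their link to failure probabilities is
discussed in~\cite{GSY15,Brueggen22}. Admitting work when the capacity already
used is below a quantile of its own distribution is the principle of Alaei's
conservative magician~\cite{Alaei14}. List scheduling on parallel servers is
analyzed as in~\cite{Graham69,Ueter18,UGC21}. Our main new step is
Lemma~\ref{lem:capacity}, which shows that the admitted work does not accumulate
over arbitrarily many deadline scales and levels.

\section{Task and Problem Model}
\label{sec:model}

We consider $n$ tasks on $M$ identical processors. A processor of speed $\sigma$
executes $\sigma$ units of work per time unit. Task $\tau_i$ has an integer
relative deadline $D_i\ge1$, a minimum inter-arrival time (period) $T_i\ge D_i$,
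and a target $p_i>0$. We write $\pp=(p_1,\dots,p_n)$. A job $j$ inherits the
parameters of its task, so we also write $D_j$, $p_j$, and so on.

A \emph{release pattern} is a fixed finite set of jobs with release times
$r_j\ge0$ that respect the $T_i$. Each job independently draws a DAG, its
\emph{realization}, from a finite distribution belonging to its task. The nodes
are subjobs with positive integer execution times. An unfinished subjob is
\emph{ready} once its predecessors have finished. The volume $vol$ is the total
execution time, and the length $\len$ is the largest execution time of a chain.
An empty DAG finishes on release. As in~\cite{UGC21}, the joint distribution of
$(vol,\len)$ is given as a table. A job \emph{misses} if it is not finished by
$r_j+D_j$.

\subsection{Schedulers and Guarantees}

Schedulers know the task set, may randomize, and may abort jobs. A
\emph{clairvoyant} scheduler knows the release pattern and all realizations in
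advance. An \emph{online} scheduler may know the release pattern, but learns a
realization no earlier than the job's release. A \emph{non-clairvoyant}
scheduler sees only past releases and the finished and ready subjobs with their
precedence constraints.

\begin{definition}[Compliance and Resilience]
A scheduler is \emph{$\pp$-compliant} if $\Prob(j\text{ misses})\le p_j$ for
every release pattern and every job $j$. It is \emph{$\pp$-resilient} if this
bound holds conditionally on any realizations of the jobs released at or before
$r_j-D_j$.
\hfill\IEEEQED
\end{definition}

The condition covers all earlier jobs of the same task. The reservations
of~\cite{UGC21} are resilient, since their response-time bound for worst-case
backlog depends on the job's own realization only. So is deadline-monotonic
scheduling with abortion at deadlines, whenever the $p_i$ are derived from the
demand of the higher-priority jobs whose windows overlap that of $j$. All those
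jobs are released after $r_j-D_j$.

\subsection{Quantiles and Progress}

For a random variable $Z$ with finitely many values in $[0,\infty]$ and $u>0$,
let $q_u(Z):=\min\{z\ge0\mid\Prob(Z>z)\le u\}$. Then
\begin{equation}\label{eq:quantile}
\Prob(Z\ge q_u(Z))\ge u\quad\text{if } u\le1\text{ or }q_u(Z)>0 .
\end{equation}
An unfinished job \emph{progresses} at an instant if all its ready subjobs are
executing. The next fact is the envelope argument of~\cite{Graham69,UGC21}.

\begin{lemma}\label{lem:progress}
If a job is unfinished at time $t$ and has progressed for a total time $y$ at
speed $\sigma$, then one of its chains has received at least $\sigma y$ work.
\end{lemma}
\begin{IEEEproof}
Start from a subjob that is ready at $t$ and repeatedly pass to the predecessor
that finished last. At every instant since the release, a subjob of this chain
was ready. It was executing whenever the job progressed.
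\end{IEEEproof}

\section{Scheduling with Pooled Reservations}
\label{sec:scheduling}

Fix $\eps\in(0,1]$ and put $\delta:=\eps/6$. The scheduler rests on one
observation. A job that has already run unusually long has reached a state that
is rare, so it can accept a larger risk of being refused further service.

\subsection{Frames and Levels}

A \emph{frame} is an interval $F=[f,f+L)$, where $L=|F|$ is an integer power of
two and $f$ is a multiple of $L$. Its halves are $F^-$ and $F^+$, in this order.
Let $L_i$ be the power of two with $D_i/4<L_i\le D_i/2$. A job $j$ is
\emph{assigned} to the first frame of length $L_j$ that starts at or after
$r_j$. This frame ends before the deadline, and different jobs of one task have
disjoint frames.

The \emph{size} $X_j$ of a job is its volume if its length is less than $4L_j$,
and $\infty$ otherwise. A job of infinite size always misses at unit speed. We
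therefore assume $\Prob(X_j=\infty)\le p_j$ and reject all other task sets. For
$g=0,1,\dots$ define
\begin{align*}
a_g&:=(1+\delta)^{2^g}, & u_g&:=\delta^{2^g},\\
b_{j,g}&:=q_{a_gp_j}(X_j), & X_{j,g}&:=\min\{X_j,b_{j,g}\}.
\end{align*}
The $b_{j,g}$ are finite and nonincreasing in $g$. Let $\Gamma$ be the least
positive integer with $a_\Gamma p_{\min}\ge1$, so that $b_{j,\Gamma}=0$. The
\emph{levels} are $0,\dots,\Gamma-1$.

\begin{definition}[Level of a Job]
Let $x_j$ be the work that job $j$ has received so far. Its current
\emph{level} is the largest $g$ with $x_j<b_{j,g}$. An unfinished job is aborted
when it has no level, or when one of its chains has received $4L_j$ work. It is
\emph{active} while it is neither finished nor aborted.
\hfill\IEEEQED
\end{definition}

The level of a job only decreases, and the job receives at most $X_{j,g}$ work
at levels $g$ and above.

\subsection{Thresholds}

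Thresholds are computed from a set of \emph{reference jobs}. In the
\emph{dynamic mode}, these are the released jobs. In the \emph{static mode},
every frame of length $L_i$ has exactly one reference job of $\tau_i$. It is the
job assigned to that frame if there is one. Otherwise it is a fictitious job
with an independent realization, which is never executed.

Let $J(F)$ be the reference jobs assigned to $F$. Let $S(F)$ be those assigned
to $F$ or to a frame inside $F$, and put $N(F):=J(F)\cup S(F^-)$.

\begin{definition}[Load Account]\label{def:account}
If $S(F)=\emptyset$, let $W(F):=0$. Otherwise write $W^-:=W(F^-)$ and define,
for every level $g$,
\[
Y_g:=\!\!\sum_{j\in J(F)}\!\!X_{j,g},\quad
w_g:=q_{u_g}(W^-),\quad c_g:=q_{u_g}(Y_g).
\]
Let $V(F)$ be the maximum of $W^-$ and all the terms
\begin{align}
&\min\{W^-+Y_g,\;w_g+c_g\},\label{eq:poolterm}\\
&\min\{W^-,w_g\}+X_{j,g},\label{eq:soloterm}
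\end{align}
over all levels $g$ and all $j\in J(F)$. Finally, $W(F):=V(F)+W(F^+)$.
\hfill\IEEEQED
\end{definition}

The thresholds $w_g,c_g$ depend on $F$, which we omit from the notation. They
are constants determined by the distributions of the jobs in $N(F)$, and this
set is known at the midpoint of $F$. The scheduler never evaluates the random
variable $W$. It uses only these thresholds.

The variable $V(F)$ depends only on the realizations of $N(F)$, and it is
nondecreasing in $W^-$ and in each $X_j$. With $\Delta(F):=V(F)-W^-$, and
$\Delta(F):=0$ if $S(F)=\emptyset$, we have
\begin{equation}\label{eq:sum}
W(F_0)=\sum_{F\subseteq F_0}\Delta(F).
\end{equation}

\subsection{The Algorithm}

Let $A(F)$ be the work actually executed for the jobs of $S(F)$. Each frame
handles its own jobs $J(F)$ by Algorithm~\ref{alg:pool}. Since $w_g$ is
nondecreasing in $g$, every level above an open level is open.

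\begin{algorithm}[tb]
\caption{Pooled Reservations in a Frame $F$ of Length $L$}
\label{alg:pool}
\begin{algorithmic}[1]
\State \emph{First half:} the jobs of $J(F)$ wait.
\State \emph{Midpoint:} declare level $g$ \emph{open} if $A(F^-)\le14w_g$.
\For{each open level $g$ with $c_g>0$}
\State $z_g\gets$ the power of two in $[c_g,2c_g)$.
\EndFor
\For{each distinct value $z$ among the $z_g$}
\State $h(z)\gets$ the lowest open level $g$ with $z_g=z$.
\State $e\gets\min\{z,4L\}$.
\State Create \emph{pool $z$}: $z/e$ servers with work budget $3e$ each.
\EndFor
\State \emph{Third quarter:} run the pools. An active job $j\in J(F)$ is
\emph{eligible} for pool $z$ if $x_j<z$ and its level is at least $h(z)$.
\State \emph{Fourth quarter:} select one active job of highest level, and run it
as long as its level is open.
\State \emph{End of $F$:} abort the unfinished jobs of $J(F)$.
\end{algorithmic}
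\end{algorithm}

Processors are allocated preemptively. At each instant, the current frames are
visited from the shortest to the longest. In a third quarter, the servers with
remaining budget are visited in a fixed order. If a processor is still free, the
server runs on it a ready subjob that is not yet allocated, taken from an
eligible job of highest possible level. A server spends budget only by
executing. In a fourth quarter, the selected job takes as many free processors
as it can use. No job executes after its deadline, so every tardiness bound in
the sense of~\cite{UGC21} is respected.

\begin{lemma}[Workload]\label{lem:work}
At any speed, $A(F)\le14\,W(F)$ for every frame $F$.
\end{lemma}
\begin{IEEEproof}
We use induction on the frame length. The claim is trivial if
$S(F)=\emptyset$. Let $A_0$ be the work executed for $J(F)$. It suffices to show
$A(F^-)+A_0\le14V(F)$. If no level is open, then $A_0=0$ and this follows from
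$V(F)\ge W^-$. Otherwise let
\[
H:=\max_{g\text{ open}}\ \max\Big\{\min\{Y_g,c_g\},\ \max_{j\in J(F)}X_{j,g}\Big\}.
\]
The sizes of the pools with $z<2H$ are distinct powers of two, so their budgets
sum to at most $12H$. For a pool with $z\ge2H$ we have $c_{h(z)}>H$, and hence
$Y_{h(z)}\le H$. All these pools execute only work at or above the lowest of
their levels $h(z)$, so together they execute at most $H$. The fourth quarter
adds at most $H$. Thus $A_0\le14H$.

Let $g$ be an open level that attains $H$. By induction and since $g$ is open,
$A(F^-)/14\le\min\{W^-,w_g\}$. Therefore $A(F^-)/14+H$ is at most one of the
terms~\eqref{eq:poolterm} and~\eqref{eq:soloterm}.
\end{IEEEproof}

\begin{lemma}[Completion]\label{lem:complete}
Let $L=|F|$ and $\sigma\ge4A(F)/(ML)+64$. A released job $j\in J(F)$ finishes by
the end of $F$ if some open level $g$ satisfies $X_j\le b_{j,g}$ and
$Y_g-X_{j,g}\le c_g$.
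\end{lemma}
\begin{IEEEproof}
Call an instant of $F$ \emph{busy} if all processors execute jobs of $S(F)$. The
total busy time is at most $A(F)/(\sigma M)$. At any other instant, a processor
is still free after $F$ has been visited.

Suppose that a job $j'\ne j$ of $J(F)$ is active with level at least $g$ at the
end of the third quarter. Then $x_{j'}<X_{j',g}\le c_g$. So pool $z=z_g$ exists,
and $j'$ was eligible for it, with level at least $g$, during the whole quarter.
By Lemma~\ref{lem:progress}, $j'$ has progressed for less than $e/\sigma$ time,
where $e=\min\{z,4L\}$.

A server of this pool executes a job of level below $g$ only while $j'$
progresses. Hence the pool executes less than $(z/e)\,e=z$ work below level $g$.
At levels $g$ and above, it executes at most $z$ for $j$, by eligibility, and at
most $c_g\le z$ for the other jobs. The total is less than $3z$, so some server
never exhausts its budget. This server runs for less than $3e/\sigma$ time. It
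runs at every instant of the quarter that is not busy and at which $j'$ does not
progress. Consequently,
\[
\sigma L/4<A(F)/M+4e\le A(F)/M+16L,
\]
which contradicts the choice of $\sigma$.

Before the end of $F$, an unfinished $j$ is active with level at least $g$,
because $X_j\le b_{j,g}<\infty$. So if $j$ is unfinished after the third
quarter, it is the selected job. It then progresses at every instant that is not
busy. By Lemma~\ref{lem:progress}, it finishes within
$(A(F)/M+4L)/\sigma\le L/4$ time.
\end{IEEEproof}

\section{Reservation Analysis and Speedup}
\label{sec:analysis}

\subsection{Analysis of Deadline Misses}

\begin{theorem}[Deadline Misses]\label{thm:miss}
Suppose that $W(F)\le\lambda M|F|$ for all release patterns, all realizations
and all frames with $|F|\le\max_iL_i$. Then at any speed
$\sigma\ge56\lambda+64$, Algorithm~\ref{alg:pool} has the following properties.
\begin{enumerate}
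\item It is $(1+\eps)\pp$-resilient.
\item The misses of the jobs of each task $\tau_i$ are contained in mutually
independent events of probability at most $(1+\eps)p_i$. In particular, any $k$
of its jobs all miss with probability at most $((1+\eps)p_i)^k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $j$ be assigned to $F=[f,f+L)$. Let $B_j$ be the event that $X_j>b_{j,0}$,
or that for some level $g$
\[
b_{j,g+1}<X_j\le b_{j,g}\ \text{ and }\
\big(W^->w_g\text{ or }Y_g-X_{j,g}>c_g\big).
\]
By Lemma~\ref{lem:work}, $W^-\le w_g$ implies that $g$ is open, and the speed
condition of Lemma~\ref{lem:complete} holds. So $j$ can miss only in $B_j$.

Both $W^-$ and $Y_g-X_{j,g}$ are independent of $X_j$. Each exceeds its
threshold with probability at most $u_g$. Hence
\[
\Prob(B_j)\le p_j\Big(a_0+2\sum_ga_{g+1}u_g\Big)\le(1+5\delta)p_j .
\]
Here we used $a_{g+1}u_g=\rho^{2^g}$ with $\rho=\delta(1+\delta)^2$, and
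$\rho/(1-\rho)\le2\delta$ for $\delta\le1/6$.

The event $B_j$ depends only on the realizations of $S(F)$. The released jobs in
$S(F)$ arrive after $f-L>r_j-D_j$, which proves resilience. Different jobs of a
task have disjoint sets $S(F)$, which proves independence.
\end{IEEEproof}

The events $B_j$ of a job and its successors are also independent of the
schedule before $f$. The bound on $k$ consecutive misses therefore holds
conditionally on the preceding job meeting its deadline, which is the form used
in~\cite{UGC21}.

\subsection{A Constant Speedup Factor}

The definition of $W$ does not refer to the capacity of the platform. We now
show that $W$ nevertheless fits into a constant multiple of the capacity that
any resilient online scheduler needs. We condition on the worst value of $W$ and
show that this scheduler must still complete a constant fraction of it, on a
stretched and thinned release pattern. The conditioning event may be extremely
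rare. The first lemma shows that each job sees only a moderately rare part of
it.

\begin{lemma}[Truncation]\label{lem:trunc}
Fix a frame $F$ and an event $E=\{V(F)\ge v\}$. For each $j\in J(F)$ there is an
index $g(j)\le\Gamma$ such that the following hold with $\beta_j:=b_{j,g(j)}$.
\begin{enumerate}
\item On $E$, we have $\Delta(F)\le\sum_{j\in J(F)}\min\{X_j,\beta_j\}$.
\item If $\beta_j>0$, then $\Prob(E\mid X_j=x)$ is nondecreasing in $x$ and
equals a constant $s_j^*\ge u_{g(j)}^2$ for all $x\ge\beta_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $g(j)$ be the lowest level with $w_g+\max\{c_g,b_{j,g}\}\ge v$, or $\Gamma$
if there is none.

On $E$, consider a term that attains $V(F)$. If it is $W^-$, then
$\Delta(F)=0$. If it is~\eqref{eq:poolterm}, then $g\ge g(j)$ for all $j$, and
$\Delta(F)\le Y_g$. If it is~\eqref{eq:soloterm}, then $g\ge g(j)$ for its job
$j$, and $\Delta(F)\le X_{j,g}$. This proves the first claim.

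Monotonicity in the second claim follows from that of $V(F)$. A term that
involves $X_j$ can reach $v$ only if its level is at least $g(j)$. So $E$
depends on $X_j$ only through $\min\{X_j,\beta_j\}$. Put $g=g(j)$ and
use~\eqref{eq:quantile}. If $w_g+b_{j,g}\ge v$, then
$s_j^*\ge\Prob(W^-\ge w_g)\ge u_g$. Otherwise $w_g+c_g\ge v$, and
\[
s_j^*\ge\Prob(E)\ge\Prob(W^-\ge w_g)\,\Prob(Y_g\ge c_g)\ge u_g^2 .
\]
\end{IEEEproof}

Conditioning on an event of probability $s$ can increase a miss probability by
the factor $1/s$. The effect is much smaller for a scheduler that sees only a
random subset of the jobs.

\begin{lemma}[Thinning]\label{lem:thin}
Let $Z_1,\dots,Z_m$ be independent with finite ranges, and let $E$ be an event
determined by them with probability $s>0$. Let $R$ contain each index
independently with probability $1/\kappa$, where $\kappa\in\mathbb N$ and $R$ is
independent of the $Z_i$. Let $\varphi_R\in[0,1]$ be a function of $R$ and
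$(Z_i)_{i\in R}$. Then for every $\gamma>0$,
\[
\Ex[\varphi_R\mid E]\le\frac1{\kappa\gamma}+s^{-\gamma}\,\Ex[\varphi_R].
\]
\end{lemma}
\begin{IEEEproof}
The case $s=1$ is trivial. Let $P$ be the law of the $Z_i$ and $Q$ their law
given $E$. The relative entropy is $\KL(Q\|P)=\ln(1/s)$. We use two standard
facts~\cite[Ch.~4]{BLM13}.

First, since $P$ is a product measure, the relative entropies of the marginals
on the blocks of any partition sum to at most $\KL(Q\|P)$. Viewing $R$ as one
class of a random $\kappa$-colouring gives
$\Ex_R\KL(Q_R\|P_R)\le\ln(1/s)/\kappa$.

Second, the variational formula for relative entropy gives, for fixed $R$ and
$\nu>0$,
\begin{align*}
\nu\,\Ex_Q\varphi_R&\le\KL(Q_R\|P_R)+\ln\Ex_P\exp(\nu\varphi_R)\\
&\le\KL(Q_R\|P_R)+\nu\exp(\nu)\,\Ex_P\varphi_R .
\end{align*}
Average over $R$ and choose $\nu=\gamma\ln(1/s)$.
\end{IEEEproof}

From now on let
\[
\gamma:=\frac{\ln(1+\delta)}{4\ln(1/\delta)},\quad
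\kappa:=\Big\lceil\frac6{\gamma\delta}\Big\rceil,\quad
\Lambda:=\frac{96\kappa}{\delta}.
\]
Then $\gamma<1$ and $u_g^{-2\gamma}=a_g^{1/2}$ for all $g$. Moreover,
$\Lambda=O(\eps^{-3}\log(2/\eps))$. We call a mode \emph{admissible} if it is the
dynamic mode, or if it is the static mode and $T_i\le4D_i$ for all $i$.

\begin{lemma}[Capacity]\label{lem:capacity}
Consider a platform that executes at most $\mu$ work per time unit. Suppose that
an online scheduler $\mathcal O$ is $\pp$-resilient on it, even when all jobs of
infinite size count as misses. Then in an admissible mode,
$W(F_0)\le\Lambda\mu|F_0|$ for every release pattern, every frame $F_0$ and all
realizations.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a stretched pattern.}
Release each job $j\in S(F_0)$ with frame $F=[f,f+L)$ at time
$r'_j:=16(f+L/4)$. This pattern is legal. In the dynamic mode, successive frames
of $\tau_i$ start at least $T_i-L_i\ge T_i/2$ apart. In the static mode,
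$16L_i>4D_i\ge T_i$. As $D_j<4L$, all new windows lie in $16F_0$, an interval of
length $16|F_0|$. We claim that
\begin{equation}\label{eq:local}
|r'_{j'}-r'_j|\le D_j\quad\Longrightarrow\quad j'\in N(F).
\end{equation}
Let $K$ be the frame of $j'$. The points $r'_j/16$ and $r'_{j'}/16$ are the
centres of $F^-$ and $K^-$, and their distance is less than $L/4$. So the centre
of $K^-$ lies in the interior of $F^-$. The centre of a frame longer than $F^-$
is a multiple of $|F^-|$, so $K^-\subseteq F^-$. Hence $K=F$ or
$K\subseteq F^-$, which proves~\eqref{eq:local}.

\emph{Step 2: the experiment.}
Let $W^*$ be the largest possible value of $W(F_0)$. Draw the realizations of
$S(F_0)$ conditionally on $W(F_0)=W^*$. Independently, retain each job with
probability $1/\kappa$, and run $\mathcal O$ on the retained part of the
stretched pattern. Let $C_j:=X_j$ if $j$ is retained and does not miss, and
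$C_j:=0$ otherwise. In every outcome,
\begin{equation}\label{eq:cap}
\sum_jC_j\le16\mu|F_0| .
\end{equation}

Fix a frame $F\subseteq F_0$ with $J(F)\neq\emptyset$, and fix realizations $o$
of all jobs outside $N(F)$ that can occur in the experiment. Given $o$, the
variable $W(F_0)$ is a nondecreasing function of $V(F)$ alone, by
Definition~\ref{def:account}. So the jobs of $N(F)$ have their original product
law conditioned on an event $E=\{V(F)\ge v\}$, where $v$ depends on $o$. Take
$g(j)$, $\beta_j$ and $s_j^*$ from Lemma~\ref{lem:trunc}.

\emph{Step 3: one job.}
Fix $j\in J(F)$ with $\beta_j>0$, put $g=g(j)$, and assume that $j$ is retained.
For a realization $\omega$ of $j$, let $\pi(\omega)$ be its original probability,
$y(\omega):=\min\{X_j,\beta_j\}$, and $s(\omega):=\Prob(E\mid\omega)\le s_j^*$.
Let $m(\omega)$ be the probability that $j$ misses given $o$ and $\omega$, under
the original law. Let $m'(\omega)$ be the same probability in the experiment, or
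$0$ if $s(\omega)=0$.

Since $\mathcal O$ is online, the miss of $j$ depends on $o$ only through
retained jobs released by $r'_j+D_j$. By~\eqref{eq:local}, these are released
before $r'_j-D_j$. Resilience, applied to each retained pattern, thus gives
\[
\sum_\omega\pi(\omega)m(\omega)\le p_j .
\]
Apply Lemma~\ref{lem:thin} to the jobs of $N(F)\setminus\{j\}$. Here $\varphi_R$
is the miss indicator of $j$, averaged over the random choices of $\mathcal O$
and over the retention of the jobs outside $N(F)$. For $s(\omega)>0$ we obtain
$m'(\omega)\le\delta/6+s(\omega)^{-\gamma}m(\omega)$. With
$Z:=\sum_\omega\pi(\omega)s(\omega)y(\omega)$, it follows that
\[
\sum_\omega\pi(\omega)s(\omega)y(\omega)m'(\omega)
\le\frac\delta6Z+\beta_j(s_j^*)^{1-\gamma}p_j .
\]
By~\eqref{eq:quantile}, $\Prob(X_j\ge\beta_j)\ge a_gp_j$, so
$Z\ge\beta_js_j^*a_gp_j$. Since $s_j^*\ge u_g^2$, the last summand is at most
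\[
Z\,u_g^{-2\gamma}/a_g=Z\,a_g^{-1/2}\le Z(1+\delta)^{-1/2}\le Z(1-\delta/3).
\]
In the experiment, given $o$, realization $\omega$ has probability
$\pi(\omega)s(\omega)/\Prob(E)$. So misses remove at most a fraction
$1-\delta/6$ of the expectation of $y$. Writing $\Ex'$ for expectation in the
experiment and including the probability of retention, we get
\[
\Ex'[C_j\mid o]\ge\frac{\delta}{6\kappa}\,
\Ex'\big[\min\{X_j,\beta_j\}\mid o\big].
\]
This is trivially true for $\beta_j=0$ as well.

\emph{Step 4: summation.}
Sum over $j\in J(F)$, use the first claim of Lemma~\ref{lem:trunc}, and average
over $o$. This gives
$\sum_{j\in J(F)}\Ex'C_j\ge\frac{\delta}{6\kappa}\Ex'\Delta(F)$. Now sum over
$F$. By~\eqref{eq:sum} and~\eqref{eq:cap},
$16\mu|F_0|\ge\frac{\delta}{6\kappa}W^*$.
\end{IEEEproof}

\begin{theorem}[Constant Speedup]\label{thm:main}
Suppose that some online scheduler is $\pp$-resilient on $M$ processors of unit
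speed. Then Algorithm~\ref{alg:pool} in an admissible mode has both properties
of Theorem~\ref{thm:miss} on $M$ processors of speed
\[
\sigma(\eps):=56\Lambda+64=O\big(\eps^{-3}\log(2/\eps)\big).
\]
\end{theorem}
\begin{IEEEproof}
Jobs of infinite size miss at unit speed. Apply Lemma~\ref{lem:capacity} with
$\mu=M$, and then Theorem~\ref{thm:miss} with $\lambda=\Lambda$.
\end{IEEEproof}

We have not optimized the constant, and $\sigma(1)$ is about $5\cdot10^7$. The
exact lag in the definition of resilience is not essential. If the competitor's
guarantee is conditional only on the jobs released by $r_j-\alpha D_j$, with
$\alpha\ge1$, then stretching by $16\alpha$ proves the theorem with
$\alpha\Lambda$ in place of $\Lambda$.

\subsection{Distribution Function Calculation}

In the static mode, the law of $W(F)$ depends only on $|F|$. Let $\lambda^*$ be
the largest possible value of $W(F)/(M|F|)$ over all lengths up to
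$\max_iL_i$. Our test accepts speed $\sigma$ if $\sigma\ge56\lambda^*+64$.

\begin{theorem}[Schedulability Test]\label{thm:test}
For rational inputs and fixed rational $\eps$, the static thresholds and
$\lambda^*$ can be computed in pseudo-polynomial time from the distribution
tables. If the test accepts, the static mode has both properties of
Theorem~\ref{thm:miss}. If $T_i\le4D_i$ for all $i$ and some online scheduler is
$\pp$-resilient at unit speed, the test accepts $\sigma(\eps)$.
\end{theorem}
\begin{IEEEproof}
The last two claims follow from Theorem~\ref{thm:miss} and
Lemma~\ref{lem:capacity}. For the first, process the frame lengths in increasing
order. The law of $W^-$ is then known, and that of each $Y_g$ is a convolution.
This gives the thresholds.

Fix integers $w\le v$ and condition on $W^-=w$. Let $g$ be the lowest level with
$w_g+c_g>v$. Since $Y_g$ is nonincreasing in the level, all
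terms~\eqref{eq:poolterm} are at most $v$ if and only if $Y_g\le v-w$. If there
is no such level, they always are. The terms~\eqref{eq:soloterm} are at most $v$
if and only if each $X_j$ lies in a known set. So $\Prob(V(F)\le v\mid W^-=w)$
is obtained by convolving the laws of the $X_{j,g}$ restricted to these sets.
This yields the law of $V(F)$, and one more convolution yields that of $W(F)$.

Each $S(F)$ has at most $n\max_iD_i$ jobs, and $W(F)$ is an integer bounded by
the sum of their $b_{j,0}$. Thus the number of operations and the bit lengths
are pseudo-polynomial.
\end{IEEEproof}

In the dynamic mode, the same calculation is carried out for each frame from the
releases seen so far.

\subsection{Comparison with Clairvoyant Schedulers}

We now drop both restrictions on the competitor.

\begin{theorem}[Clairvoyant Competitors]\label{thm:clair}
Suppose that a clairvoyant scheduler is $\pp$-compliant on $M$ processors of
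unit speed. Run Algorithm~\ref{alg:pool} in an admissible mode with the targets
$(1+\eps)\pp$. For fixed $\eps$, it has both properties of
Theorem~\ref{thm:miss}, with $(1+\eps)^2$ in place of $1+\eps$, on $M$
processors of speed $O(\Gamma)$. Here $\Gamma=O(\log\log(1/p_{\min}))$ as
$p_{\min}\to0$.
\end{theorem}
\begin{IEEEproof}
We construct a resilient online scheduler on a larger platform. In this
construction, the levels are those for $\pp$, and $S(F)$ contains only released
jobs.

Fix a frame $F=[f,f+L)$ and a level $g$. Put $U_g:=\sum_{j\in S(F)}X_{j,g}$ and
$C:=5ML$. Compliance implies $b_{j,g}\le MD_j<4ML$ for $j\in S(F)$. The windows
of these jobs lie in $(f-L,f+4L)$, so under the clairvoyant scheduler
\[
U_g\le C+\sum_{j\in S(F)}b_{j,g}\,\mathbf 1\{j\text{ misses}\}.
\]
By~\eqref{eq:quantile}, $\Ex X_{j,g}\ge a_gp_jb_{j,g}$. Hence
$\xi:=\Ex\max\{U_g-C,0\}$ satisfies $\xi\le\Ex U_g/a_g\le(C+\xi)/a_g$. This
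gives $\xi\le C/(a_g-1)\le2C/(\delta a_g)$. By Markov's inequality,
$\Prob(U_g\ge3C/\delta)\le1/a_g$.

We amplify this by the block argument of Hoffmann-J{\o}rgensen~\cite{HJ74}. Scan
the summands in a fixed order, and close a block whenever its sum reaches
$3C/\delta$. Every block has sum below $4C/\delta$. By independence, each
further block is closed with conditional probability at most $1/a_g$. With
$k:=\lceil\ln(1/\delta)/\ln(1+\delta)\rceil$ and $\zeta:=20k/\delta$, we obtain
\[
\Prob(U_g>\zeta ML)\le a_g^{-k}\le u_g .
\]

Now take $\Gamma$ groups of $M$ processors of speed $\zeta+8$, one group per
level. During its frame, an active job runs in the group of its current level.
Each group uses list scheduling and prefers shorter frames. Suppose that $j$ is
assigned to $F$, that $X_j\le b_{j,g}$, and that $U_g-X_{j,g}\le\zeta ML$.
Whenever $j$ is unfinished in $F$ and does not progress, $M$ processors execute
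work counted in $U_g\le(\zeta+4)ML$. By Lemma~\ref{lem:progress}, $j$ finishes
in $F$.

The calculation in Theorem~\ref{thm:miss} shows that this scheduler is
$(1+\eps)\pp$-resilient, with jobs of infinite size counted as misses. Apply
Lemma~\ref{lem:capacity} for the targets $(1+\eps)\pp$ with
$\mu=\Gamma(\zeta+8)M$, and then Theorem~\ref{thm:miss}.
\end{IEEEproof}

Replacing $\eps$ by $\eps/3$ restores the factor $1+\eps$.

\section{Lower Bounds}
\label{sec:lower}

All instances in this section have one processor, sequential jobs and implicit
deadlines ($D_i=T_i$). First, Theorem~\ref{thm:clair} is tight.

\begin{theorem}[Price of Resilience]\label{thm:loglog}
There are task sets with $p_{\min}\to0$ that have a $\pp$-compliant scheduler at
unit speed, while every $2\pp$-resilient online scheduler needs speed
$\Omega(\log\log(1/p_{\min}))$.
\end{theorem}
\begin{IEEEproof}
Let $\pi_i:=2^{-8^i}$. For $i=1,\dots,n$, let $D_i=4^i$ and $p_i=4\pi_{i+1}$. A
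job of $\tau_i$ is one subjob of size $D_i$ with probability $\pi_i$, and is
empty otherwise. Give priority to larger indices and abort at deadlines. A job
then misses only if an overlapping job of a higher task is nonempty. This has
probability at most $2\sum_{h>i}\pi_h\le p_i$.

Consider a $2\pp$-resilient online scheduler of speed $\sigma$, with periodic
releases in $[0,4^n)$. For $i<n$, take a job of $\tau_i$ released at $r=kD_i$
with $k\equiv1$ or $2\pmod4$. In $(r-D_i,r+D_i]$, only tasks $\tau_h$ with
$h\le i$ release jobs, at most $2\cdot4^{i-h}$ each. These are all nonempty with
probability at least $2^{-4\cdot8^i}$, and later realizations do not affect the
job. So in the outcome where all jobs are nonempty, it misses with probability
at most $2p_i\,2^{4\cdot8^i}\le1/2$.

In that outcome, the chosen jobs of each task have total volume $4^n/2$. Hence
$\sigma\ge(n-1)/4$, while $\log\log(1/p_{\min})=\Theta(n)$.
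\end{IEEEproof}

Next, the standard policies have no constant speedup factor. By \emph{private
reservations} we mean that each task uses only its own service, which is fixed
in advance. A \emph{job-level fixed-priority} scheduler, such as EDF, fixes a
priority for each job, and here also an optional execution budget, without
regard to the realizations.

\begin{theorem}[Standard Policies]\label{thm:classic}
For each $n\ge2$ there are $n$ tasks with $p_i=1/(128n)$ that have a
non-clairvoyant $\pp$-resilient scheduler at unit speed. To be $2\pp$-compliant
for them, private reservations need speed at least $n/2$, and job-level fixed
priorities need speed $\Omega(\log n/\log\log n)$.
\end{theorem}
\begin{IEEEproof}
Let $D_i=4n$. Each job starts with a unit subjob. With probability
$\pi=1/(16n)$ it is \emph{long} and continues with a subjob of size $2n$. Give
all first subjobs priority and abort at deadlines. The window of a job $j$
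overlaps those of fewer than $2n$ other jobs, all released after $r_j-D_j$. The
job misses only if it is long and one of these is long. This has probability at
most $2n\pi^2=p_i$.

Now release one job per task at time $0$. Since $\pi>2p_i$, each reservation or
budget must cover a long job. Private reservations therefore need speed at least
$n(2n+1)/(4n)$. Under fixed priorities at speed $\sigma$, the last job misses if
$k=\lceil2\sigma\rceil$ others are long. Either $k\ge n$, or this has
probability at least
\[
\binom{n-1}{k}\pi^k(1-\pi)^n\ge\frac{15}{16}(32k)^{-k}.
\]
Compliance then requires $(32k)^k\ge60n$.
\end{IEEEproof}

Finally, the factor $1+\eps$ in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}[Necessity of Slack]\label{thm:eps}
For $n\in\mathbb N$ and $\eps=1/(32n)$, there is a task set that has a
$\pp$-resilient online scheduler at unit speed, while every non-clairvoyant
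$(1+\eps)\pp$-compliant scheduler needs speed at least $1/(128\eps)$.
\end{theorem}
\begin{IEEEproof}
Take $n$ tasks with $D_i=1$, and let $\pi=1/(8n)$ and $p_i=1/2+\pi/4$. With
probability $\pi$ a job is \emph{short} and consists of one unit subjob. With
probability $1/2$ it is \emph{long}, and the same subjob is followed by one of
size $n$. Otherwise it is empty. An online scheduler that drops long jobs on
release and aborts at deadlines is resilient with miss probability at most
$1/2+2n\pi^2=p_i$.

Release one job per task at time $0$, and let $\sigma\le n$, so that long jobs
miss. Since $(1+\eps)p_i\le1/2+\pi/2$, a short job must finish with conditional
probability at least $1/2$. A non-clairvoyant scheduler cannot tell short from
long before the first subjob ends. So it also finishes the first subjob of a
long job in time with probability at least $1/2$. Its expected work in $[0,1]$
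is then at least $n/4=1/(128\eps)$.
\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For independent jobs, the geometric bounds on consecutive deadline misses that
private reservations provide do not require private capacity. Up to a factor
$1+\eps$ in the miss probabilities, pooled reservations achieve them at a
constant multiple of the speed needed by the best resilient online scheduler.
Against arbitrary compliant schedulers, the price of resilience is
$\Theta(\log\log(1/p_{\min}))$.

Several questions remain open. The constants should be reduced, and an efficient
offline test with constant speedup is missing when periods are much longer than
deadlines. We do not know the optimal speedup when both schedulers need only be
compliant. Nor do we compare with schedulers that bound only runs of $k$ misses
and give no guarantee for single jobs.

\end{document}
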